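# DESIGNING FOR THE MISSING LINK

Claude

*Autonomous unpublished manuscript*

We consider the design of experiments for estimating the direction in a generalized linear model with unknown link. The link has $s\ge2$ bounded derivatives, and its slope is bounded away from zero at the centre of the design region. The integer $s$ and the number $p\ge2$ of factors are fixed, and the $n$ runs are chosen in a cube before any response is seen. We show that if each factor may be set at no more than $k\ge s$ levels, the smallest worst-case error attainable by any design and estimator has exact order

$$n^{-1/2}+(nk^2)^{-s/(2s+1)}+k^{-4}(k^2/n)^{(s-1)/(2s)}.$$

Uniform $n^{1/2}$-consistency is therefore possible if and only if $k$ is at least of order $n^{1/(4s)}$. A common set of equally spaced levels needs at least the square of this number, while a two-stage experiment needs only a bounded number.

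*Key words and phrases.* Factorial experiment, link function, minimax lower bound, optimal design, single index models.

## 1. Introduction.

Suppose that independent responses $Y_1,\dots,Y_n$ are observed at settings $x_1,\dots,x_n$ of $p$ quantitative factors, and that

$$E(Y_i)=g(x_i^T\beta),\qquad \operatorname{Var}(Y_i)=\sigma^2V\{g(x_i^T\beta)\},\tag{1.1}$$

where the unit vector $\beta$ and the link $g$ are both unknown. Weisberg and Welsh (1994) fit this model by alternating kernel smoothing with scoring. They obtain $n^{1/2}$-consistency for $\beta$ when $g$ has four derivatives and the predictors are drawn from a smooth density. Their data example, however, is the wool experiment of Box and Cox (1964), in which each of three factors has three equally spaced levels. We ask how far the density condition can be weakened. How many levels does an experiment need, where should they be put, and what is lost by having fewer?

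The answer is governed by pairs of runs that are far apart but have nearly the same linear predictor. A smooth change in $g$ cannot imitate the effect of a change in $\beta$ on such a pair. Since $\beta$ is unknown, the design must supply these pairs for every direction at once.

The following rough count suggests the result. A planar design with $N$ points has about $N^2$ pairs, so a typical direction has about $N^2t$ pairs whose linear predictors agree to within $t$. Each point receives $n/N$ runs. Balancing an interpolation error $t^s$ against a standard error $(nNt)^{-1/2}$ gives the rate $(nN)^{-s/(2s+1)}$. This count breaks down in two ways. When $N$ is large, every point is already matched and the rate is $n^{-1/2}$. When $N$ is small, some directions have no match, and it pays to shrink the whole design. We prove that these three regimes give the exact answer over all designs. We also prove that $k$ well-chosen levels per factor do as well as $k^2$ freely chosen points.

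It is well known that the direction need not be identified when all predictors are discrete [Bierens and Hartog (1988), Ichimura (1993)]. Horowitz and Härdle (1996) allow some discrete predictors but retain a continuous one. Komarova (2013) bounds the coefficients in a binary response model with discrete predictors, and studies what happens as the support of one of them becomes dense. For fixed designs, Hristache, Juditsky and Spokoiny (2001) and Dalalyan, Juditsky and Spokoiny (2008) obtain the parametric rate, or that rate up to logarithms, under conditions that require thin ellipsoids to be well filled with design points.

When the design may be chosen, $\beta$ can be estimated from finite differences, as in the work on ridge functions of Cohen, Daubechies, DeVore, Kerkyacharian and Picard (2012) and Fornasier, Schnass and Vybíral (2012). With noisy responses this gives the rate $n^{-(s-1)/(2s)}$, familiar from stochastic approximation [Fabian (1967), Polyak and Tsybakov (1990)]. This rate and $n^{-1/2}$ are the two ends of our formula. We know of no earlier determination of the rates between them, or of the number of levels at which the parametric rate becomes attainable.

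Section 2 states the results. Section 3 describes the optimal design and the estimator, and returns to the wool experiment. Section 4 contains discussion, and the main proofs are in the Appendix.

## 2. Results.

Fix integers $p\ge2$ and $s\ge2$. We work under the following conditions, denoted by C.

(i) The design points $x_1,\dots,x_n$ are nonrandom and lie in $[-1,1]^p$. The responses are independent, and $Y_i$ has distribution $F_\mu$ with $\mu=g(x_i^T\beta)$.

(ii) For $\mu$ in a compact interval $I$, the distribution $F_\mu$ has mean $\mu$ and uniformly bounded variance. The Kullback–Leibler divergence of $F_\mu$ from $F_{\mu'}$ is at most $\kappa(\mu-\mu')^2$.

(iii) The link belongs to the class $\mathcal G$ of $s$ times continuously differentiable functions $g:[-\sqrt p,\sqrt p]\to I$ with $|g^{(j)}|\le L$ for $1\le j\le s$ and $|g'(0)|\ge1/L$.

(iv) $L$ is large enough that some linear function $g_0$, with slope in $(1/L,L)$, maps $[-\sqrt p,\sqrt p]$ into the interior of $I$.

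Condition (ii) covers normal, binomial, Poisson and gamma responses when $I$ lies in the interior of the range of possible means. The divergence bound is used only for the lower bounds. Condition (iii) does not require $g$ to be monotone.

The sign of $\beta$ can be absorbed into $g$, so we use the loss $d(\beta,\beta')=\min(\|\beta-\beta'\|,\|\beta+\beta'\|)$. The minimax risk of a design is

$$R=\inf_{\hat\beta}\ \sup_{\|\beta\|=1,\ g\in\mathcal G}E\,d(\hat\beta,\beta).$$

Throughout, $c$ and $C$ are positive constants that depend only on the quantities fixed in conditions C, and may change from line to line. Define

$$\rho(n,N)=n^{-1/2}+(nN)^{-s/(2s+1)}+N^{-2}(N/n)^{(s-1)/(2s)}.\tag{2.1}$$

Each term is nonincreasing in $N$. The first is the largest when $N\ge n^{1/(2s)}$, the third when $N\le n^{1/(4s+1)}$, and the second in between.

Our lower bound places no restriction on the spacing of the points or on the allocation of runs to them.

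**THEOREM 1.** *Suppose conditions C hold, and that some two factors take at most $N$ distinct pairs of values in the design. Then $R\ge c\rho(n,N)$.*

The proof uses only increasing links close to $g_0$, so assuming monotonicity does not help. It also applies when the predictors are sampled independently from a distribution under which two factors have at most $N$ joint values. One need only replace the numbers of runs by their expectations.

A single construction shows that the bound is sharp, whether we count points or levels.

**THEOREM 2.** *Suppose conditions C hold. For all integers $n,h\ge1$ there is a design with at most $Ch$ levels of each factor, and at most $Ch^2$ distinct points, for which $R\le C\rho(n,h^2)$.*

Let $R_{\rm lev}(n,k)$ be the infimum of $R$ over designs with at most $k$ levels of each factor. Let $R_{\rm pts}(n,N)$ be the infimum over designs with at most $N$ distinct points.

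**COROLLARY 1.** *Suppose conditions C hold, $k\ge s$ and $N\ge p(s-1)+1$. Then*

$$c\rho(n,k^2)\le R_{\rm lev}(n,k)\le C\rho(n,k^2),\qquad c\rho(n,N)\le R_{\rm pts}(n,N)\le C\rho(n,N).$$

*In particular, a worst-case error $O(n^{-1/2})$ is attainable if and only if $k$ is at least of order $n^{1/(4s)}$ or, when points are counted, $N$ is at least of order $n^{1/(2s)}$.*

PROOF. The lower bounds follow from Theorem 1. Multiplying $N$ by a constant changes $\rho(n,N)$ by a bounded factor, so Theorem 2 gives the upper bounds once $k$ or $N$ exceeds a constant. For smaller values, $\rho$ has order $n^{-(s-1)/(2s)}$. By Lemma 3 this is attained by the pilot design of Section 3, which has $s$ levels and $p(s-1)+1$ points. The last assertion follows from (2.1). □

The levels in Theorem 2 are unequally spaced. The next elementary comparison shows that this matters.

**PROPOSITION 1.** *Suppose conditions C hold, and that two factors take their values in a common set of $k\ge2$ equally spaced levels in $[-1,1]$, with spacing $w$. Then*

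$$R\ge ck^{-1}\{w^{s-1}+n^{-(s-1)/(2s)}\}.$$

Such a design cannot attain the parametric rate unless $k$ is at least of order $n^{1/(2s)}$. Finally, the restriction to a single stage is essential in Theorem 1.

**PROPOSITION 2.** *Suppose conditions C hold, except that the second half of the runs may be chosen after the responses in the first half have been seen. Then there is an experiment with at most $s(p+1)$ distinct points in all, and an estimator, whose worst-case error is at most $Cn^{-1/2}$.*

## 3. Implementation and example.

### 3.1. *The design.*

We need a small set of levels which supplies many matched pairs in every direction.

**LEMMA 1.** *Let $h\ge1$ be an integer, let $h^{-4}\le t\le h^{-2}$ and put $M=\lceil h^4t/15\rceil$. There is a set $S\subset[-6,6]$, containing $0$ and having at most $Ch$ elements, with the following property. For every $\alpha\in[-1,1]$ there are distinct points $P_1,\dots,P_M$ and distinct points $Q_1,\dots,Q_M$ of $S\times S$ whose differences $(u_l,v_l)=Q_l-P_l$ satisfy*

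$$1\le v_l\le5,\qquad |u_l-\alpha v_l|\le3t.\tag{3.1}$$

Up to constants, this delivers the rough count of Section 1, with $N=h^2$, in every direction simultaneously.

We may assume that $h\le n^{1/(4s)}$, since larger values do not change the order of $\rho(n,h^2)$. Write $N=h^2$ and let $D_0$ be a sufficiently small constant. Choose a tolerance $t$ and a scale $D$ by

$$
(t,D)=\begin{cases}\big((nN)^{-1/(2s+1)},\ D_0\big),& N\ge n^{1/(4s+1)},\\[2pt] \big(N^{-2},\ D_0N^2(N/n)^{1/(2s)}\big),& N<n^{1/(4s+1)},\end{cases}\tag{3.2}
$$

and put $b=Dt$. With $S$ from Lemma 1, the levels are

$$\mathcal L=\{Da+qb:\ a\in S,\ q=0,\dots,s-1\}.$$

The *main design* consists of the complete layout $\mathcal L\times\mathcal L$ for each pair of factors, with the other factors held at $0$. Varying two factors at a time in this way is the device of Box and Behnken (1960). Each point is run $m=\lfloor n/(2p^2|\mathcal L|^2)\rfloor$ times.

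Let $e_1,\dots,e_p$ be the coordinate vectors, and put $b_0=n^{-1/(2s)}/s$. The *pilot design* consists of the points $qb_0e_i$, for $0\le q<s$ and $1\le i\le p$, each run $\lfloor n/(2ps)\rfloor$ times. Pilot and main runs are kept separate, and any remaining runs are put at the origin and ignored.

### 3.2. *The estimator.*

Let $\ell_0,\dots,\ell_{s-1}$ be the Lagrange polynomials for the nodes $0,\dots,s-1$, and let $\bar Y(x)$ denote the average response at $x$. The estimator is computed as follows.

(a) From the pilot runs, form the vector with coordinates $b_0^{-1}\sum_q\ell_q'(0)\bar Y(qb_0e_i)$. Normalize it to obtain $\tilde\beta$, taking $\tilde\beta=e_1$ if it vanishes.

(b) Let $i$ maximize $|\tilde\beta_i|$ and put $\tilde\gamma_j=\tilde\beta_j/\tilde\beta_i$. For each $j\ne i$, take the pairs of Lemma 1 with $\alpha=-\tilde\gamma_j$, and set

$$z_l=D(P_{l1}e_i+P_{l2}e_j),\qquad z_l'=D(Q_{l1}e_i+Q_{l2}e_j),\qquad w_l=D(u_l+\tilde\gamma_jv_l).$$

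Then $|w_l|\le3b$, and the points $z_l+w_le_i$ and $z_l'$ have the same linear predictor under $\tilde\beta$.

(c) From the main runs, compute

$$U_j=\frac1M\sum_{l=1}^M\Big\{\bar Y(z_l')-\sum_{q=0}^{s-1}\ell_q(w_l/b)\bar Y(z_l+qbe_i)\Big\},$$

$$W_j=\frac1M\sum_{l=1}^Mv_l\,\frac{\bar Y(z_l+be_i)-\bar Y(z_l)}{b}.$$

(d) Put $\omega=1/(4L\sqrt p)$. Set $\hat\gamma_j=\tilde\gamma_j+U_j/(DW_j)$ if $|W_j|\ge\omega/2$, and $\hat\gamma_j=\tilde\gamma_j$ otherwise. With $\hat\gamma_i=1$, take $\hat\beta=\hat\gamma/\|\hat\gamma\|$.

This is one Newton step from the pilot. Differencing observations that are matched on an estimated index is a standard way to remove an unknown function; see Ahn and Powell (1993).

### 3.3. *Example.*

Take $s=4$, the smoothness assumed by Weisberg and Welsh. For $k\ge4$ the optimal error has order

$$n^{-1/2}+n^{-4/9}k^{-8/9}+n^{-3/8}k^{-13/4},$$

and the regime changes at $k=n^{1/34}$ and $k=n^{1/16}$. Equally spaced levels need $k$ at least of order $n^{1/8}$ for the parametric rate.

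In coded units the wool design has $k=3$ and $w=1$. By Proposition 1, its minimax risk stays bounded away from zero however often it is replicated. By Theorem 1, no other choice of three levels, even one that depends on $n$, has worst-case error of smaller order than $n^{-3/8}$. These statements concern the worst case over directions and links, and do not conflict with the good fit reported for the actual data.

## 4. Discussion.

The density condition is far stronger than is needed for the parametric rate. A number of levels growing like $n^{1/(4s)}$ can replace it, and in a single stage nothing of smaller order can. The exponent does not depend on $p$, because the lower bound is already forced by two factors and the optimal design varies only two at a time.

The results concern orders of magnitude. The constants depend on $p$, $s$ and $L$, and will matter in practice because the powers of $n$ are small. The design uses the values of $s$ and $L$. We have not determined the best asymptotic variance, or the exact rate when $k<s$. Nor do we claim that the alternating kernel algorithm attains (2.1).

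Lemma 1 resembles the problem of constructing sparse sets which come close to every long line segment; see Adiceam, Solomon and Weiss (2022). The requirement here is different: the set must be a Cartesian product, and must have many pairs aligned with each direction. Our construction is explicit except when $h^4t>h^{7/4}$, where some levels are drawn at random. An explicit construction for that range would be useful.

## APPENDIX

### Proof of Theorem 1.

Take the two factors to be the first two. Let $z_1,z_2,\dots$ be their distinct pairs of values, with $n_j$ runs at $z_j$. For an angle $\phi$, put

$$\eta_j=z_{j1}\cos\phi+z_{j2}\sin\phi,\qquad y_j=-z_{j1}\sin\phi+z_{j2}\cos\phi.$$

Note that $|y_j|\le\sqrt2$. The first step is the usual two-point argument [Tsybakov (2009), Chapter 2].

**LEMMA 2.** *Let $H$ be a smooth function with $|H^{(j)}|\le A$ on $[-\sqrt p,\sqrt p]$ for $0\le j\le s$, where $A\ge1$. Put $\Gamma=\sum_jn_j\{y_j-H(\eta_j)\}^2$. Then $R\ge c\min(A^{-1},\Gamma^{-1/2})$.*

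PROOF. Let $\beta_1=(\cos\phi,\sin\phi,0,\dots,0)^T$ and $\beta_1^\perp=(-\sin\phi,\cos\phi,0,\dots,0)^T$. Put $\lambda=c_1\min(A^{-1},\Gamma^{-1/2})$, and define

$$g_1(\eta)=g_0\{\eta+\lambda H(\eta)\},\qquad \beta_2=\frac{\beta_1+\lambda\beta_1^\perp}{(1+\lambda^2)^{1/2}},\qquad g_2(\eta)=g_0\{(1+\lambda^2)^{1/2}\eta\}.$$

By (iv), both links belong to $\mathcal G$ when $c_1$ is small. At $z_j$, the means under $(\beta_1,g_1)$ and $(\beta_2,g_2)$ differ by at most $L\lambda|y_j-H(\eta_j)|$. The divergence between the two distributions of the data is therefore at most $\kappa L^2c_1^2$, which we may take to be at most $1/2$. By Pinsker's inequality their total variation distance is at most $1/2$. The two risks of any estimator then sum to at least $d(\beta_1,\beta_2)/2\ge\lambda/4$. □

We obtain the three terms of (2.1) in turn. Taking $H=0$ gives $\Gamma\le2n$, and hence $R\ge cn^{-1/2}$.

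For the other two terms, let $\phi$ be uniformly distributed. We use the projection estimate familiar from Marstrand (1954): for $j\ne l$ and $\theta>0$,

$$\Pr\{|\eta_j-\eta_l|\le\theta\|z_j-z_l\|\}\le\theta.\tag{A.1}$$

Indeed, for $\theta\le1$ the probability is $(2/\pi)\arcsin\theta$.

Fix a smooth $\psi\ge0$, supported in $(-1,1)$, with $\sum_{q\in\mathbb Z}\psi(x-q)=1$. For $0<b\le1$, put

$$H(\eta)=\sum_qc_q\,\psi(\eta/b-q).$$

Call $q$ *occupied* if $|\eta_l-qb|<b$ for some $l$. In that case, choose one such $l$ and set $c_q=y_l$. Only occupied $q$ contribute to $H(\eta_j)$, so, however the other coefficients are chosen,

$$|y_j-H(\eta_j)|\le\max\{\|z_j-z_l\|:\ |\eta_j-\eta_l|<2b\}.\tag{A.2}$$

*The second term.* Take $b=(nN)^{-1/(2s+1)}$, and set $c_q=0$ for unoccupied $q$. Then Lemma 2 applies with $A=Cb^{-s}$. By (A.1) and (A.2),

$$E\{y_j-H(\eta_j)\}^2\le\sum_{l\ne j}\|z_j-z_l\|^2\frac{2b}{\|z_j-z_l\|}\le6Nb.$$

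Thus some $\phi$ has $\Gamma\le6nNb=6b^{-2s}$, and $R\ge cb^s=c(nN)^{-s/(2s+1)}$.

*The third term.* We may assume that $N\le n$, since the design has at most $n$ points and this term decreases with $N$. Take $b=(N/n)^{1/(2s)}$, and define

$$\Lambda_j=\max_{l\ne j}\frac{\|z_j-z_l\|}{|\eta_j-\eta_l|},$$

with $\Lambda_j=1$ if there is only one point. By (A.1), $\Pr(\Lambda_j>\lambda)\le N/\lambda$. Consequently the event $\max_j\Lambda_j\le2N^2$ has probability at least $1/2$, and

$$E\{\min(\Lambda_j,2N^2)^2\}\le\int_0^{2N^2}2\lambda\,(N/\lambda)\,d\lambda=4N^3.$$

We can therefore fix $\phi$ so that

$$\max_j\Lambda_j\le2N^2\qquad\text{and}\qquad\sum_jn_j\Lambda_j^2\le8nN^3.$$

Let $\Phi$ be the piecewise linear interpolant of the points $(\eta_j,y_j)$, extended as a constant beyond each end. It is bounded by $\sqrt2$ and has Lipschitz constant at most $2N^2$. Set $c_q=\Phi(qb)$ for unoccupied $q$.

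Every $c_q$ is now a value of $\Phi$ at a point within $b$ of $qb$, so $|c_{q+1}-c_q|\le6N^2b$. At most two consecutive terms contribute to $H$ at any point, and $\sum_q\psi^{(j)}(x-q)=0$ for $j\ge1$. It follows that $|H^{(j)}|\le CN^2b^{1-j}$ for $1\le j\le s$. Since also $|H|\le\sqrt2$, we may take $A=CN^2b^{1-s}$.

By (A.2), $|y_j-H(\eta_j)|\le2b\Lambda_j$, so

$$\Gamma\le32nN^3b^2=32N^4b^{2-2s}.$$

Lemma 2 gives $R\ge cN^{-2}b^{s-1}$, which is the third term. □

### Proof of Proposition 1.

Let the levels be $a+qw$, for $0\le q<k$, and choose $\phi\in(0,\pi/2)$ with $\tan\phi=1/(2k)$. Let $\Psi$ be a fixed smooth function of period $1$ with $\Psi(x)=x$ on $[0,1/2]$.

At $z_j=(a+q_1w,a+q_2w)$ we have

$$\eta_j=\eta_*+w\cos\phi\,\{q_1+q_2/(2k)\},\qquad y_j=-\eta_j\tan\phi+z_{j2}/\cos\phi,$$

where $\eta_*=a(\cos\phi+\sin\phi)$. Hence $y_j=H(\eta_j)$ for

$$H(\eta)=-\eta\tan\phi+\frac{1}{\cos\phi}\Big\{a+2kw\,\Psi\Big(\frac{\eta-\eta_*}{w\cos\phi}\Big)\Big\}.$$

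Since $kw\le4$, Lemma 2 applies with $A=Ckw^{1-s}$ and $\Gamma=0$, giving $R\ge cw^{s-1}/k$. This proves the result when $w\ge n^{-1/(2s)}$.

For smaller $w$, take $H$ to be the constant $y_1$. Then $\Gamma\le2n(kw)^2$, and Lemma 2 gives $R\ge ck^{-1}n^{-(s-1)/(2s)}$. □

### Proof of Lemma 1.

Put $K=h^4t$, so that $1\le K\le h^2$. We construct several families of points, and take $S$ to consist of $0$, all their coordinates and the negatives of those coordinates. By reflecting the first coordinate, it suffices to treat $\alpha\ge0$. In each case we find at least $K/15$ pairs.

*Slopes $0\le\alpha\le ht$.* For $1\le i,j\le h$, use

$$P=(it,\ j/h),\qquad Q=P+(t\lfloor\alpha/t\rfloor,\ 1).$$

These $h^2$ pairs satisfy (3.1). As $\alpha$ varies they involve $O(h)$ coordinate values, all in $[0,2]$.

*Slopes $ht<\alpha\le1$: an explicit construction.* Choose the integer $r\ge0$ for which $\alpha'=2^r\alpha$ lies in $(1/2,1]$. Since $\alpha>h^{-3}$, we have $r\le3\log_2h$. Put

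$$J=\big\lceil\max(2^{-r/4}h,\ K^{1/2})\big\rceil,\qquad\tau=K/J^4.$$

Then $\tau\le2^rt$ and $\tau\le J^{-2}$. Write $\pi(a,z)=a-\alpha'z$. For $0<w\le J^{-2}$, consider the grid

$$G(w)=\{(iJw,\ jw):\ i,j\in\mathbb Z,\ |i|\le6J,\ |j|\le J\}\subset[-6,6]\times[-1,1].$$

Every $y$ with $|y|\le6J^2w$ is within $w/2$ of $\pi\{G(w)\}$. To see this, let $a$ be a multiple of $Jw$ nearest to $y$. Then $|a-y|/\alpha'\le Jw$, and we can take $z$ to be a multiple of $w$ nearest to $(a-y)/\alpha'$.

For $1\le l\le\lfloor K\rfloor$, let $y_l=3(l-1)/J^2$, which lies in $[0,3]$. Applying the preceding observation to $y_l+3\alpha'$, choose

$$Q_l\in G(J^{-2})+(0,3)\quad\text{with}\quad|\pi(Q_l)-y_l|\le\tfrac12J^{-2}.$$

Now $|\pi(Q_l)|\le3K/J^2=3J^2\tau$, so we can also choose

$$P_l\in G(\tau)\quad\text{with}\quad|\pi(P_l)-\pi(Q_l)|\le\tfrac12\tau.$$

Both $\pi(P_l)$ and $\pi(Q_l)$ are within $J^{-2}$ of $y_l$, and the $y_l$ are $3J^{-2}$ apart. Hence the $P_l$ are distinct, as are the $Q_l$. Their second coordinates differ by between $1$ and $5$. Multiplying all first coordinates by $2^{-r}$ gives $|u_l-\alpha v_l|\le2^{-r}\tau/2\le t/2$, as required.

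The grids depend on $\alpha$ only through $r$. The number of coordinate values used is therefore at most

$$C\sum_{0\le r\le3\log_2h}(2^{-r/4}h+K^{1/2}+1)\le C\{h+K^{1/2}\log(2h)\}.$$

This is $O(h)$ if $K\le h^{7/4}$ or if $h$ is bounded.

*Slopes $ht<\alpha\le1$: a random construction.* It remains to treat $K>h^{7/4}$ with $h$ large. Let $a_1,\dots,a_h,a_1',\dots,a_h'$ be independent and uniform on $[0,1)$. For a multiple $\alpha_0$ of $t$ in $[ht,1]$, put

$$T=\bigcup_{q=h}^{2h-1}\big[\alpha_0q/h,\ \alpha_0q/h+t\big).$$

These intervals are disjoint and lie in $[\alpha_0,2\alpha_0)$. Thus $T$, reduced modulo $1$, has measure $ht\le1/h$.

Form a bipartite graph by joining $i$ to $i'$ when $a'_{i'}-a_i\in T$ modulo $1$. A given edge is present, and meets no other edge, with probability

$$ht(1-ht)^{2h-2}\ge e^{-2}ht.$$

The size $Z$ of a largest matching therefore satisfies $EZ\ge e^{-2}K/h$.

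Changing one of the $2h$ variables changes $Z$ by at most $1$. For such a function, the bounded differences inequality of McDiarmid (1989) states that $\Pr(Z\le EZ-\lambda)\le\exp(-\lambda^2/h)$. Hence

$$\Pr\Big\{Z\le\frac{K}{2e^2h}\Big\}\le\exp\Big(-\frac{K^2}{4e^4h^3}\Big)\le\exp\Big(-\frac{h^{1/2}}{4e^4}\Big).$$

There are at most $h^4$ values of $\alpha_0$. For large $h$ we can therefore fix distinct values of the $2h$ variables for which $Z\ge K/(15h)$ for every $\alpha_0$.

Given $\alpha$, take $\alpha_0=t\lfloor\alpha/t\rfloor$ and a largest matching. For each of its edges there are integers $\nu\in\{0,1,2\}$ and $q\in[h,2h)$ with $|a'_{i'}+\nu-a_i-\alpha_0q/h|\le t$. This edge supplies the $h$ pairs

$$P=(a_i,\ j/h),\qquad Q=\big(a'_{i'}+\nu,\ (j+q)/h\big),\qquad1\le j\le h.$$

They have $1\le v<2$ and $|u-\alpha v|\le3t$. Because the edges form a matching, all the $P$'s are distinct and all the $Q$'s are distinct. We obtain at least $K/15$ pairs, using $O(h)$ coordinate values in $[0,3]$. □

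### Proof of Theorem 2.

We may assume that $n$ exceeds a constant, since the loss is bounded. Write $f(x)=g(x^T\beta)$. Taylor's theorem, and the exactness of interpolation for polynomials of degree less than $s$, give

$$f(x+we_i)=\sum_q\ell_q(w/b)f(x+qbe_i)+O(b^s),\qquad|w|\le3b,\tag{A.3}$$

$$\beta_ig'(x^T\beta)=b^{-1}\sum_q\ell_q'(0)f(x+qbe_i)+O(b^{s-1}).\tag{A.4}$$

These hold uniformly in $\beta$ and $g$ whenever the points involved lie in the cube.

**LEMMA 3.** *The pilot estimator satisfies $E\{d(\tilde\beta,\beta)^2\}\le Cn^{-(s-1)/s}$.*

PROOF. By (A.4), the vector in step (a) estimates $g'(0)\beta$ with mean squared error at most $C\{b_0^{2s-2}+(nb_0^2)^{-1}\}\le Cn^{-(s-1)/s}$. Now use $|g'(0)|\ge1/L$ and the inequality

$$\big\|\,a/\|a\|-a'/\|a'\|\,\big\|\le2\|a-a'\|/\|a'\|.\tag{A.5}$$

If the vector vanishes, the resulting bound on the loss holds trivially. □

**LEMMA 4.** *Let $0<b\le D\le D_0$, and suppose $E\{d(\tilde\beta,\beta)^2\}\le Cb^{2s-2}$. Suppose that step (b) uses points of $[-6,6]^2$ that depend only on $\tilde\beta$ and have the properties in Lemma 1, with $t=b/D$. Suppose also that each average in step (c) is based on $m$ new responses, where $mM\ge cb^{-2s}$. Then $E\,d(\hat\beta,\beta)\le Cb^s/D$.*

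PROOF. Put $\delta=d(\tilde\beta,\beta)$. The event $\delta>1/(2\sqrt p)$ has probability at most $Cb^{2s-2}\le Cb^s$, and can be ignored. We condition on the pilot runs outside this event.

Put $\gamma_j=\beta_j/\beta_i$. Since $|\tilde\beta_i|\ge p^{-1/2}$, we have $|\beta_i|\ge1/(2\sqrt p)$ and $|\gamma_j-\tilde\gamma_j|\le C\delta$. Fix $j\ne i$ and define

$$W^*=M^{-1}\sum_lv_l\,\beta_i\,g'(z_l^T\beta).$$

If $D_0$ is small, all the points used lie in the cube. Moreover, each $g'(z_l^T\beta)$ has the sign of $g'(0)$ and modulus at least $1/(2L)$. Hence $|W^*|\ge\omega$. Taylor's theorem gives $EW_j=W^*+O(b)$, and a small $D_0$ makes the remainder at most $\omega/4$.

Next,

$$z_l'-(z_l+w_le_i)=Dv_l(e_j-\tilde\gamma_je_i).$$

The mean value theorem therefore gives

$$f(z_l')-f(z_l+w_le_i)=Dv_l\beta_i(\gamma_j-\tilde\gamma_j)\{g'(z_l^T\beta)+O(b+\delta)\}.$$

Combining this with (A.3),

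$$EU_j=D(\gamma_j-\tilde\gamma_j)\{W^*+O(b+\delta)\}+O(b^s).\tag{A.6}$$

The $z_l$ are distinct, and so are the $z_l'$. Thus any one design point occurs at most $s+1$ times in $U_j$ and at most twice in $W_j$. The coefficients $\ell_q(w_l/b)$ and $v_l$ are bounded, so

$$\operatorname{Var}(U_j)\le\frac{C}{mM}\le Cb^{2s},\qquad\operatorname{Var}(W_j)\le\frac{C}{mMb^2}\le Cb^{2s-2}.\tag{A.7}$$

Since $s\ge2$, (A.6) and (A.7) imply

$$E\,\big|U_j-D(\gamma_j-\tilde\gamma_j)W_j\big|\le C\{b^s+D\delta(b+\delta)\}.$$

When $|W_j|\ge\omega/2$, the error $\hat\gamma_j-\gamma_j$ equals $\{U_j-D(\gamma_j-\tilde\gamma_j)W_j\}/(DW_j)$. By Chebyshev's inequality, the complementary event has probability at most $Cb^{2s-2}$, and on it the error is at most $C\delta$. Hence, conditionally on the pilot runs,

$$E|\hat\gamma_j-\gamma_j|\le C(b^s/D+b\delta+\delta^2).$$

Now average over the pilot runs. We have $E\delta\le Cb^{s-1}$ and $E\delta^2\le Cb^{2s-2}\le Cb^s$, so the right side has expectation at most $Cb^s/D$. Since $\gamma=\beta/\beta_i$ has norm at least $1$, (A.5) completes the proof. □

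It remains to check the choices (3.2). Recall that $N=h^2\le n^{1/(2s)}$. In both cases,

$$N^{-2}\le t\le N^{-1},\qquad b\le D\le D_0,\qquad nNt=(D_0/b)^{2s}.$$

Lemma 1 therefore applies, and the design has at most $Ch$ levels per factor and $Ch^2$ points. For large $n$ we have $m\ge cn/N$, and so

$$mM\ge cnNt\ge cb^{-2s}.$$

Also, $Nt\le1$ implies $b\ge D_0n^{-1/(2s)}$, so Lemma 3 supplies the pilot accuracy required in Lemma 4.

The risk is thus at most $Cb^s/D$. This has order $(nN)^{-s/(2s+1)}$ in the first case of (3.2), and order $N^{-2}(N/n)^{(s-1)/(2s)}$ in the second. Both are bounded by $\rho(n,N)$. □

### Proof of Proposition 2.

Again we may assume that $n$ exceeds a constant. Run the pilot design in the first stage, and put $D=D_0$ and $b=D_0n^{-1/(2s)}$. For each $j\ne i$, use the single pair $P_1=(0,0)$ and $Q_1=(-\tilde\gamma_j,1)$, which satisfies (3.1).

In the second stage, divide the runs as equally as possible among the points $qbe_i$, for $0\le q<s$, and $D(e_j-\tilde\gamma_je_i)$, for $j\ne i$. The two stages together have at most $s(p+1)$ distinct points. Lemma 4 applies with $M=1$ and $m\ge cn$, and gives risk at most $Cb^s/D\le Cn^{-1/2}$. □
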